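# Lipschitz Bandits with a Moving Optimum: Dimensions Do Not Add

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary Lipschitz bandits with arms in $[0,1]^d$, where the good arm moves with time and with an observed context in $[0,1)^m$. Rewards and contexts are chosen by an oblivious adversary. The standard regret bound against Lipschitz policies is $\widetilde O(T^{1-1/(d+m+2)})$. We show that the sum $d+m$ can be replaced by $D=\max\{d,m\}$. Against policies that change arbitrarily between $S$ phases, the minimax regret is $S^{1/(D+2)}T^{(D+1)/(D+2)}$ up to a factor $T^{o(1)}$. One algorithm attains this rate, and the optimal exponents for Hölder policies, gradual drift and significant shifts. It needs no knowledge of the smoothness or the non-stationarity, and runs in time $T^{1+o(1)}$. Against an adaptive adversary, we show that the sum $d+m$ is unavoidable.

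## 1 Introduction

In dynamic pricing, the best price rarely stays in place. It moves with the hour, the season and the customer, and the market may also change abruptly. Revenue can be an irregular function of the price, and can fluctuate from one round to the next. Even so, a good price for one situation is often close to a good price for a similar one.

The theory of non-stationary bandits measures change by the number of switches or by the variation of the rewards [Auer et al., 2002; Besbes et al., 2014]. Optimal rates are available without knowing either quantity [Auer et al., 2019; Wei and Luo, 2021]. Suk and Kpotufe [2022] showed that it suffices to count *significant shifts*, which occur when every arm has accumulated large regret. Nguyen, Gaucher and Vernade [2025] brought this idea to Lipschitz rewards on $[0,1]$, and obtained the optimal rate $\widetilde O(\tilde L_T^{1/3}T^{2/3})$ for $\tilde L_T$ significant phases.

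That guarantee charges a new search of the arm space whenever the optimum has moved significantly. If the motion is explained by an $m$-dimensional context, one can instead run a separate learner in each small cell of contexts. This charges a new search per cell, and gives regret $\widetilde O(T^{1-1/(d+m+2)})$ against Lipschitz policies. For $d=1$, Cesa-Bianchi et al. [2017] proved this bound and noted that the known lower bounds do not appear to cover their comparison class.

In this work, we show that the repeated searches are unnecessary, and we determine the minimax exponent.

### 1.1 Outline and contributions

We address the following question: *when the optimum moves regularly with time and context, how much of the search over the arm space must be repeated?* The table gives the answer for Lipschitz policies, up to factors $T^{o(1)}$. The last column is optimal.

| Comparator | One learner per cell | This paper |
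|---|---|---|
| One policy, $d=m=1$ | $T^{3/4}$ | $T^{2/3}$ |
| One policy | $T^{1-1/(d+m+2)}$ | $T^{1-1/((d\vee m)+2)}$ |
| $S$ phases | $T(S/T)^{1/(d+m+2)}$, with $S$ known | $T(S/T)^{1/((d\vee m)+2)}$, with $S$ unknown |

Thus a context of dimension $m\le d$ does not change the exponent of the stationary, context-free problem. All our upper bounds follow from one inequality, valid for every comparator sequence (Theorem 2). Its proof must overcome two difficulties.

**Sharing a search among cells.** No cell of contexts has enough rounds to search the arm space alone, and cells are visited in an arbitrary order. An arm that does well in one cell may be unrelated to the comparator. We therefore test a region of arms by running a complete smaller learner inside it, and different cells test different regions.

**Turning a small gain into small regret.** This recursion recovers only a fraction $T^{-o(1)}$ of the comparator's advantage over a given policy. We recover the rest by stacking many copies, each improving on the previous one. The copies must share the bandit feedback, and the poor early ones must be played rarely.

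Section 2 defines the problem and Section 3 the algorithm. Section 4 states the results, and Section 5 explains the main proof. Complete proofs are in the appendices.

### 1.2 Related work

**Non-stationary Lipschitz bandits.** Our starting point is Nguyen et al. [2025]. Héliou et al. [2021] treat reward-variation budgets, and Akhtar et al. [2026] treat gaps that are smooth in time. Suk and Kpotufe [2023] track significant shifts with finitely many arms and rewards that are Lipschitz in the context. We place the regularity on the comparator, as in the dynamic regret of Zinkevich [2003].

**Contexts and continuous arms.** The exponent $1-1/(d+m+2)$ is optimal for jointly Lipschitz rewards and unrestricted policies [Lu et al., 2010; Slivkins, 2014]. In those lower bounds the best arm jumps arbitrarily between neighbouring cells. The closest setting to ours is that of Cesa-Bianchi et al. [2017], who obtain better exponents under richer feedback. The sum $d+m$ also results from applying policy-class bounds such as those of Krishnamurthy et al. [2020], and it appears in the two-point feedback bound of Eldowa and Gaillard [2026]. Li et al. [2019] remove $d$ from the exponent when rewards are concave in the arm. We assume no concavity.

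**Techniques.** Qian and Wei [2026] and Zhang [2026] pay for extra exploration with the gains it produces. Zhang uses this to obtain near-optimal switching regret with finitely many arms and an unknown number of switches. Our probes and launch rule adapt his interval subroutines and credit mechanism, and use implicit exploration [Kocák et al., 2014].

We also borrow the use of a bandit algorithm to choose among bandit algorithms [Cheung et al., 2019], boosting of online learners [Beygelzimer et al., 2015], and dyadic decision trees [Scott and Nowak, 2006]. Koren et al. [2017] hold coarse choices fixed for longer than fine ones, in order to limit movement. The step that replaces the sum by a maximum is the nested construction of Lemmas 2 and 5.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. All norms are sup norms. For a distribution $p$ on arms, $\mu(p)$ is the mean of $\mu$ under $p$. We set $\alpha=(d+1)/(d+2)$. We take $T=2^\ell\ge4$; other horizons can be padded with rounds of constant reward.

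## 2 Problem setting

Fix integers $d\ge1$ and $m\ge0$, and let $\mathcal X=[0,1]^d$. Before play, an adversary fixes contexts $z_t\in[0,1)^m$ and mean rewards $\mu_t:\mathcal X\to[0,1]$ for $t\in[T]$. At round $t$ the learner sees $z_t$ and plays $x_t$. It observes $Y_t\in[0,1]$, whose mean given $x_t$ and the past is $\mu_t(x_t)$. Replacing $Y_t$ by a Bernoulli draw with mean $Y_t$, we may assume binary rewards.

**Assumption 1 (One-sided Lipschitz rewards).** If $x\le y$ coordinatewise, then $\mu_t(x)\ge\mu_t(y)-\|x-y\|$.

Every 1-Lipschitz function satisfies this assumption. We assume no relation between the rewards of different rounds, even when their contexts coincide.

The regret against a fixed sequence $u\in\mathcal X^T$ is
$$R_T(u)=\mathbb E\sum_{t=1}^T\big(\mu_t(u_t)-\mu_t(x_t)\big).$$
With $\delta_t(x)=\sup_y\mu_t(y)-\mu_t(x)$, the dynamic regret is $\mathbb E\sum_t\delta_t(x_t)$. The setting of Nguyen et al. [2025] has $d=1$ and $m=0$.

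### 2.1 Multiscale variation and significant shifts

A *box* is a product of a dyadic interval of $[T]$ and $m$ half-open dyadic intervals of $[0,1)$, each of the latter having length at least $1/T$. Round $t$ *belongs* to a box $B$ if $(t,z_t)\in B$, and we then write $t\in B$. The *shape* of a box is its vector of side lengths, so there are $(\ell+1)^{m+1}$ shapes. A *grid* is the set of all boxes of one shape.

A *dyadic tree* has root $[T]\times[0,1)^m$. Each internal node is a box, halved along any one coordinate. The oscillation of $u$ on a box is
$$\operatorname{osc}(B)=\max_{s,t\in B}\|u_s-u_t\|,$$
with value zero if $B$ contains no round.

**Definition 1 (Multiscale variation).** For $\varepsilon>0$,
$$\Gamma_\varepsilon(u)=\min_{\mathcal T}\ \sum_{B\text{ internal in }\mathcal T}\Big(\frac{\operatorname{osc}(B)}{\varepsilon}\Big)^d .$$
The minimum is over dyadic trees whose leaves have oscillation at most $\varepsilon$. It is infinite if there is no such tree.

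Each box is charged for the number of $\varepsilon$-bins of arms that the comparator can reach within it. One learner per cell would pay $\varepsilon^{-d}$ for every leaf.

For $\beta\in(0,1]$, a *$\beta$-policy* is a map $f:[0,1)^m\to\mathcal X$ with $\|f(z)-f(z')\|\le\|z-z'\|^\beta$. Put
$$D=d\vee\frac m\beta,\qquad D'=d\vee\Big(1+\frac m\beta\Big).$$

**Definition 2 (Shifting and drifting policies).** Let $S\in[T]$ and $0\le P\le T$. The class $\mathcal U(\beta,S,P)$ consists of the sequences $u_t=f_t(z_t)$, where every $f_t$ is a $\beta$-policy and
$$\sum_{t\in[T-1]\setminus\mathcal S}\ \sup_z\|f_{t+1}(z)-f_t(z)\|\le P$$
for some set $\mathcal S$ of at most $S-1$ rounds.

**Definition 3 (Significant shifts of policies).** A $\beta$-policy $f$ is *unsafe* on an interval $I$ if
$$\sum_{t\in I}\delta_t(f(z_t))>\log(T)\,|I|^{(D+1)/(D+2)}.$$
Let $\tau_0=1$. Let $\tau_i$ be the first round such that every $\beta$-policy is unsafe on some subinterval of $[\tau_{i-1},\tau_i]$. These rounds start the significant phases, whose number is $\tilde L_T$.

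For $d=1$ and $m=0$, this is the notion of Nguyen et al., up to boundary conventions.

### 2.2 Comparison with other non-stationary metrics

Consider a season of $p=\lceil\log^4T\rceil$ rounds. Let $z_t$ be the fractional part of $t/p$, and let $\mu_t(x)=1-|x-z_t|$. Every fixed arm loses order $p$ per season. So the number of significant shifts of *arms* is at least of order $T/p$, as are the reward variation and the path length of the optimum. Bounds based on these quantities are $T^{1-o(1)}$.

One learner per cell of contexts gives $\widetilde O(T^{3/4})$. Here $\Gamma_\varepsilon\le\ell/\varepsilon$ for $\varepsilon\ge1/T$, and our bound is $T^{2/3+o(1)}$. The same bound holds for arbitrary Lipschitz rewards with these maximizers, however many other peaks they have.

## 3 Algorithm NTB: Nested Trials with Boosting

The main component is an *improver*. It is given a baseline distribution $b_t$ on arms and proposes a distribution $p_t$. It receives feedback only when it is *executed*, which happens at a known rate $\sigma$. We describe it from the bottom up.

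**Plans.** Set
$$\rho=2^{\lceil\sqrt{\ell\log_2\ell}\,\rceil},\qquad M=(2\rho)^d,\qquad \bar h=\lceil\ell/\log_2\rho\rceil .$$
An accuracy $\varepsilon$ is *admissible* if it is a power of two in $[T^{-1/(d+2)},1]$. Let $h=h(\varepsilon)\le\bar h$ be the least positive integer with $\varepsilon\rho^h\ge1$.

A *plan* consists of an admissible $\varepsilon$ and grids $\mathcal G_0,\dots,\mathcal G_h$, each refining the next. The improver draws one plan uniformly from the set $\Theta$ of all plans.

A *trial of level $j$* is run on a box $B\in\mathcal G_j$, with a cube of arms $C=a+[0,2\varepsilon\rho^j]^d$. It determines $p_t$ for $t\in B$, and ends in success or failure.

**Probes.** A trial of level zero is called a probe. It uses only the corner $a$, projected onto $\mathcal X$ if necessary.

> **Algorithm 1: Probe on $(B,C)$.** Start with $w=T^{-3}$. At each $t\in B$:
>
> 1. Propose $a$ with probability $w$, and a draw from $b_t$ otherwise.
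> 2. If executed and $Y_t=0$, divide $w$ by $1+\varepsilon/w$ when the first option was used. Multiply $w$ by $1+\varepsilon/(1-w)$ when the second was used.
> 3. If $w\ge1/2$, declare success, stop updating, and propose $b_t$ for the rest of $B$.
>
> A probe that never declares success fails.

**Nested trials.** Let $j\ge1$. The *candidates* of $C$ are the $M$ cubes of side $2\varepsilon\rho^{j-1}$ with lower corners in
$$a+\varepsilon\rho^{j-1}\{0,\dots,2\rho-1\}^d.$$
Every subset of $C$ of diameter at most $\varepsilon\rho^{j-1}$ lies in some candidate.

The *children* of $B$ are the boxes of $\mathcal G_{j-1}$ inside $B$. Children with the same time interval form a *stage*. Stages follow one another, while the children within a stage run concurrently.

> **Algorithm 2: Trial of level $j\ge1$ on $(B,C)$.** Give every candidate weight one. In each stage:
>
> 1. Independently for each child, toss a fair coin. On heads, *explore*: draw a uniform candidate. On tails, *exploit*: draw a candidate in proportion to its weight.
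> 2. Run a new trial of level $j-1$ on each child, with its candidate.
> 3. At the end of the stage, double the weight of each candidate that had at least one successful exploration.
>
> After the last stage, succeed if at least $M$ of the sub-trials succeeded.

A successful trial of level $j$ therefore contains at least $M^j$ successful probes.

**Launch rule.** Put
$$\kappa=\frac{M^h}{8\sigma\varepsilon}.$$
Group $\mathcal G_h$ into stages by time interval. Let $N$ count the successful level-$h$ trials of earlier stages. On each box of the current stage, independently with probability
$$q=\min\Big\{1,\frac{\kappa(N+1)}{\varepsilon T}\Big\},\tag{1}$$
launch a trial with the cube $[0,2\varepsilon\rho^h]^d\supseteq\mathcal X$. On the other boxes, propose $b_t$.

**Boosting.** Set
$$A=16(\ell+1)^{m+1},\qquad J=A^{6\bar h+7},\qquad \eta=\frac1{2J|\Theta|}.$$
Let $K$ be the least integer with $(1-\eta)^K\le1/T$. Define the probability vector
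$$s_0=(1-\eta)^K,\qquad s_k=\eta(1-\eta)^{K-k}\quad(k\in[K]),$$
and let $\bar s_k=\sum_{i\ge k}s_i$.

> **Algorithm 3: NTB.** Layer $0$ always proposes the arm $0$. Layer $k\in[K]$ is an improver with rate $\sigma_k=s_k/\bar s_k$, whose baseline is the proposal $p_t^{k-1}$ of layer $k-1$.
>
> At each round, draw $k_t$ independently from $(s_0,\dots,s_K)$. Play a draw from $p_t^{k_t}$, and give the feedback to layer $k_t$ only.

In particular, drawing from a baseline never updates the lower layers.

## 4 Main results

We begin with the limit on what is achievable. Define
$$\mathfrak R(\beta,S,P)=S^{\frac1{D+2}}\,T^{\frac{D+1}{D+2}}+P^{\frac1{D'+2}}\,T^{\frac{D'+1}{D'+2}}.$$

**Theorem 1 (Lower bound).** For every algorithm and all $\beta,S,P$, there are contexts and 1-Lipschitz mean rewards whose maximizers form a sequence $u\in\mathcal U(\beta,S,P)$ with
$$R_T(u)\ge\mathfrak R(\beta,S,P)/64.$$

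To see why this rate is plausible, take one Lipschitz policy and a target accuracy $\varepsilon$. Finding the optimum once takes about $\varepsilon^{-d-2}$ rounds. Following it from cell to cell takes about $\varepsilon^{-2}$ rounds per cell, or $\varepsilon^{-m-2}$ in total. The larger term involves $d\vee m$.

This reasoning presumes a stable reward function and control over the order of the cells. The next theorem needs neither.

**Theorem 2 (Adaptive upper bound).** There is a constant $c_1=c_1(d,m)$ such that, under Assumption 1, NTB satisfies for every $u\in\mathcal X^T$
$$R_T(u)\le e^{c_1\sqrt{\log T\log\log T}}\left(T^{\frac{d+1}{d+2}}+\inf_{0<\varepsilon\le1}\Big\{\varepsilon T+\frac{\Gamma_\varepsilon(u)}\varepsilon\Big\}\right).$$
The only inputs of the algorithm are $T$, $d$ and $m$. Its total running time is $T^{1+o(1)}$.

**Corollary 1 (Minimax rate).** There is a constant $c_2=c_2(d,m,\beta)$ such that, for all $S$, $P$ and $u\in\mathcal U(\beta,S,P)$,
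$$R_T(u)\le e^{c_2\sqrt{\log T\log\log T}}\ \mathfrak R(\beta,S,P).$$

By Theorem 1, NTB attains the minimax exponent for all these classes simultaneously. The context-free case $m=0$ is a bound in terms of switches and path length.

**Remark 1 (Pricing).** For any valuation $v_t$, the revenue $\mu_t(x)=x\,\mathbb P(v_t\ge x)$ satisfies Assumption 1. With $m\ge1$ features and only purchase feedback, NTB therefore has regret $T^{(m+1)/(m+2)+o(1)}$ against every Lipschitz pricing policy. The buyers may form an arbitrary oblivious sequence.

**Corollary 2 (Significant shifts).** For every fixed $\beta$, the dynamic regret of NTB is at most
$$\tilde L_T^{\frac1{D+2}}\,T^{\frac{D+1}{D+2}+o(1)}.$$
This is minimax optimal up to the factor $T^{o(1)}$.

For $d=m=\beta=1$, the rate $\tilde L_T^{1/3}T^{2/3}$ thus survives when a shift is counted only after *every Lipschitz policy* has become unsafe. In their own setting, the bound of Nguyen et al. remains sharper in two respects: its overhead is $\log^2T$, and it accounts for unequal phase lengths.

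Finally, the improvement depends on the adversary being oblivious.

**Theorem 3 (Adaptive adversaries).** Let $m\ge1$ and $T\ge T_0(d,m,\beta)$. Suppose that $\mu_t$ may depend on $x_1,\dots,x_{t-1}$. For every algorithm, there is such an adversary with 1-Lipschitz rewards, together with fixed contexts and a fixed $u\in\mathcal U(\beta,1,0)$, for which
$$R_T(u)\ge2^{-10}\,T^{1-1/(d+m/\beta+2)}.$$

One copy of EXP3 per cell matches this exponent.

## 5 Proof intuition of Theorem 2

The central statement concerns one improver in a *frozen model*. In this model, the baseline $(b_t)$ and a set $\mathcal R\subseteq[T]$ are deterministic. The improver is executed independently with probability $\sigma\in[T^{-2},1]$ at each round of $\mathcal R$, and at no other round. Write
$$g_t(x)=\mu_t(x)-\mu_t(b_t),\qquad \Phi=2^{d\bar h}\rho^{2d}.$$

**Proposition 1 (Weak improvement).** Suppose $64M\le T$. In the frozen model, for every $u$ and admissible $\varepsilon$,
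$$\mathbb E\sum_{t\in\mathcal R}g_t(p_t)\ \ge\ \eta\sum_{t\in\mathcal R}g_t(u_t)-\frac{4\Phi}{\sigma}\Big(\varepsilon T+\frac{\Gamma_\varepsilon(u)}\varepsilon\Big).$$

### 5.1 Searching with many cells at once

Call a child good if a trial on it is likely to succeed when its cube contains the comparator. Trying all $M$ candidates in each of $M$ cells would take $M^2$ sub-trials. Algorithm 2 needs only $AM$ good children, because they share the exploration.

Misleading candidates cause no harm. If their weights grow quickly, then exploiting them also produces successes, and we only need to count successes.

After $h$ levels, the search has used $A^hM^h$ probes on good boxes, instead of $M^{2h}$. Since $M^h\approx\varepsilon^{-d}$ and $A^h=T^{o(1)}$, this is the required saving.

### 5.2 Finding a suitable plan

The comparator's advantage may be concentrated on unknown times and contexts. We collect it into boxes of equal advantage. We then group these boxes alternately along the tree of Definition 1 and along time. Each grouping loses only a polylogarithmic factor. The quantity $\Gamma_\varepsilon$ bounds the number of groups that must be discarded because the comparator moves too far inside them.

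### 5.3 Paying for exploration

Under rule (1), an unsuitable plan spends little, and a suitable plan finances its own growth. By Proposition 1, each layer then reduces the regret of its baseline by a factor $1-\eta$, up to an additive error. The probabilities $s_k$ grow at the inverse rate, so every layer contributes little to the total regret.

## 6 Conclusion

For Lipschitz bandits with a regularly moving comparator, the minimax exponent depends on the larger of the arm dimension and the effective context dimension. It can be attained without knowing the smoothness, the drift or the number of shifts.

The factor $\exp(O(\sqrt{\log T\log\log T}))$ is too large for NTB to be practical, and we do not know whether it can be made polylogarithmic. The optimal exponent for policies of smoothness $\beta>1$ remains open when $m>d$.

# Appendix

## A Proof of the upper bound (Theorem 2)

We have $\bar h=O(\sqrt{\ell/\log\ell})$, $|\Theta|\le(\ell+1)^{1+(m+1)(\bar h+1)}$ and $K\le\ell/\eta$. Hence
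$$M,\ \Phi,\ J,\ |\Theta|,\ 1/\eta,\ K\ \le\ \exp\big(O_{d,m}(\sqrt{\ell\log\ell})\big).\tag{2}$$
By enlarging $c_1$, we may assume that $64M\le T$ and $\eta\ge1/T$. Then $\sigma_k\ge s_1\ge\eta/T\ge T^{-2}$ for all $k\in[K]$.

Sections A.1–A.5 take place in the frozen model. The *gain* of a procedure is the sum of $g_t(p_t)$ over its rounds in $\mathcal R$.

In this model, a trial depends only on its box, its cube and fresh randomness. Its success probability is therefore a deterministic function of its level, box and cube. Trials in one stage use different rounds. Given the past and their cubes, they are independent.

### A.1 Probes

**Lemma 1 (Gain and power of a probe).** Consider a probe with arm $a$ on a box $B$ containing $n$ rounds of $\mathcal R$.

1. Its expected gain is at least $\mathbb P(\text{success})/(2\sigma\varepsilon)-2\varepsilon n$.
2. If $\sum_{t\in B\cap\mathcal R}(g_t(a)-2\varepsilon)\ge3\ell/(\sigma\varepsilon)$, it succeeds with probability at least $1/2$.

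*Proof.* The case $n=0$ is trivial. Consider a round of $B\cap\mathcal R$ before success, so that $w<1/2$. Let $w'$ be the updated weight. Put $\lambda_1=1-\mu_t(a)$ and $\lambda_0=1-\mu_t(b_t)$, so that $g_t(a)=\lambda_0-\lambda_1$.

The two updates have probabilities $\sigma w\lambda_1$ and $\sigma(1-w)\lambda_0$. Conditionally on the past,
$$\mathbb E[w'-w]=\sigma\varepsilon w\Big(\lambda_0-\lambda_1\frac{w}{w+\varepsilon}\Big)\le\sigma\varepsilon\big(wg_t(a)+\varepsilon\big),\tag{3}$$
$$\mathbb E\Big[\frac w{w'}\Big]=1+\sigma\varepsilon\Big(\lambda_1-\lambda_0\frac{1-w}{1-w+\varepsilon}\Big)\le e^{-\sigma\varepsilon(g_t(a)-2\varepsilon)}.\tag{4}$$

The gain at this round is $wg_t(a)$, and the gain is zero after success. The final weight is positive, and is at least $1/2$ on success. Summing (3) bounds the expected gain from below by
$$\frac{\mathbb P(\text{success})/2-T^{-3}}{\sigma\varepsilon}-\varepsilon n.$$
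Since $T^{-3}\le\sigma\varepsilon^2$, the first claim follows.

By (4), the process $w^{-1}\exp\big(\sigma\varepsilon\sum(g_t(a)-2\varepsilon)\big)$, stopped at success, is a nonnegative supermartingale. It starts at $T^3$. Under the hypothesis of the second claim, it ends above $2e^{3\ell}$ on failure. Markov's inequality bounds the failure probability by $T^3e^{-3\ell}/2\le1/2$. ∎

### A.2 Nested trials

Fix $u$ and an admissible $\varepsilon$. The *net advantage* on a box is
$$G(B)=\sum_{t\in B\cap\mathcal R}\big(g_t(u_t)-4\varepsilon\big).$$
Put $\gamma=3\ell/(\sigma\varepsilon)\ge1$. Given the grids of a plan, define good boxes recursively.

- A box $B\in\mathcal G_0$ is *good* if $G(B)\ge\gamma$.
- For $j\ge1$, a box $B\in\mathcal G_j$ is *good* if $\operatorname{osc}(B)\le\varepsilon\rho^{j-1}$ and one can select $AM$ good children of $B$, at most $M$ in each stage.

Every good box contains a round. A cube *covers* $B$ if it contains $u_t$ for all $t\in B$.

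**Lemma 2 (Success on good boxes).** If $B\in\mathcal G_j$ is good and $C$ covers $B$, the level-$j$ trial on $(B,C)$ succeeds with probability at least $1/2$.

*Proof.* For $j=0$, the corner $a$ of $C$ satisfies $0\le a\le u_t$ and $\|a-u_t\|\le2\varepsilon$ for all $t\in B$. Assumption 1 gives $g_t(a)\ge g_t(u_t)-2\varepsilon$, so Lemma 1 applies.

Let $j\ge1$ and assume the claim for $j-1$. Write $W_i$ for the weight of candidate $i$, and $W=\sum_iW_i$.

**The total weight becomes large.** Since $\operatorname{osc}(B)\le\varepsilon\rho^{j-1}$, some candidate $i^*$ covers $B$, and hence covers all its children. Consider a stage with $k\le M$ selected children. Each of them independently explores $i^*$ and succeeds with probability at least $1/(4M)$. Thus $W_{i^*}$ doubles with conditional probability at least
$$1-\big(1-1/(4M)\big)^k\ge k/(8M).$$
The mean of $1/W_{i^*}$ is therefore multiplied by at most $1-k/(16M)$. The values of $k$ sum to $AM$, so at the end $\mathbb E[1/W_{i^*}]\le e^{-A/16}\le1/T$. Consequently
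$$\mathbb P(W<16M)\le16M/T\le1/4.\tag{5}$$

**A large total weight forces many successes.** Fix a stage and condition on the past. Let $\pi_i=W_i/W$. For each child, define
$$\xi=\begin{cases}1+\pi_i&\text{if it explores candidate }i\text{ and succeeds},\\ 1-1/M&\text{if it exploits and succeeds},\\ 1&\text{otherwise}.\end{cases}$$
Let $\theta_i$ be the success probability of this child with candidate $i$. Then
$$\mathbb E\xi=1+\frac12\sum_i\frac1M\,\theta_i\pi_i-\frac12\sum_i\pi_i\,\theta_i\frac1M=1.$$

Let $X$ count the successful exploitations so far. During the stage, $W$ is multiplied by $1+\sum_{i\text{ doubled}}\pi_i$. This is at most the product of $1+\pi_i$ over the successful explorations. Hence $W(1-1/M)^X$ is multiplied by at most the product of the independent variables $\xi$. It is therefore a nonnegative supermartingale starting at $M$.

If the trial fails, then $X\le M-1$, so $(1-1/M)^X\ge1/e$. Markov's inequality gives
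$$\mathbb P(\text{failure and }W\ge16M)\le e/16<1/4.$$
Together with (5), this proves the lemma. ∎

### A.3 The launch rule

**Lemma 3 (Gain of a plan).** With any plan, the expected gain of the improver is at least $-2\kappa$.

Suppose in addition that, for an integer $n\ge\varepsilon T/\kappa$, one can select $An$ good boxes of $\mathcal G_h$, at most $n$ in each stage. Then the expected gain is at least $\kappa n-2\kappa$.

*Proof.* Let $N^*$ be the final number of successful level-$h$ trials. By (1), the expected number of rounds in launched boxes is at most $\kappa(\mathbb EN^*+1)/\varepsilon$. The probes run on disjoint boxes inside the launched ones, and at least $M^hN^*$ of them succeed. Apply Lemma 1 to each probe, conditionally on its start. The expected gain is at least
$$\frac{M^h\,\mathbb EN^*}{2\sigma\varepsilon}-2\kappa(\mathbb EN^*+1)=2\kappa(\mathbb EN^*-1).\tag{6}$$
This proves the first claim.

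For the second, it suffices to show that $\mathbb P(N^*\ge n)\ge1/2$. Note that $n\le T$, since the selected boxes are disjoint and each contains a round.

Consider a stage with $k$ selected boxes, where $1\le k\le n$. Suppose that $y=N+1\le n$ at its start. Then $q\ge y/n$. By Lemma 2, the increase of $N$ stochastically dominates $\Delta\sim\mathrm{Bin}(k,\theta)$ with $\theta=y/(2n)$. With $\Delta'\sim\mathrm{Bin}(k-1,\theta)$, Jensen's inequality gives
$$\mathbb E\frac{\Delta}{y+\Delta}=k\theta\,\mathbb E\frac1{y+1+\Delta'}\ge\frac{k\theta}{y+1+k\theta}\ge\frac k{5n}.$$
The last step uses $y+1+k\theta\le5y/2$.

So the stage multiplies the mean of $\mathbf 1\{N<n\}/(N+1)$ by at most $1-k/(5n)$. Stages with no selected box cannot increase this quantity. It follows that
$$\mathbb P(N^*<n)\le ne^{-A/5}\le1/2.\qquad∎$$

### A.4 Existence of a suitable plan

A real function on a binary tree is *additive* if its value at each internal node is the sum of its values at the two children.

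**Lemma 4 (Grouping).** Let $F$ be additive on a binary tree of boxes of depth at most $(m+1)\ell$. Suppose that $F\le y$ on the leaves, where $y>0$. Let $n\ge1$ be an integer.

1. If $F(\text{root})\ge Ayn$, there are $n$ disjoint nodes with $F\ge y$.
2. If $F(\text{root})\ge A^2yn$, these nodes can be chosen with a common shape.

*Proof.* Call a node minimal if $F\ge y$ there and at none of its proper descendants. Minimal nodes are disjoint, and each has $F\le2y$. Their number $k$ is positive because $F(\text{root})\ge y$.

Take the union of the paths from the root to the minimal nodes. The root is partitioned into the minimal nodes and at most $k(m+1)\ell$ nodes hanging off these paths. The latter contain no minimal node, so they have $F<y$. Thus
$$F(\text{root})\le k\big(2+(m+1)\ell\big)y\le kAy,$$
which proves the first claim. The second follows because there are at most $A$ shapes. ∎

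**Lemma 5 (A large advantage yields a plan).** Let $\Gamma=\Gamma_\varepsilon(u)<\infty$, and let $G^*$ be the net advantage on $[T]\times[0,1)^m$. Let $n\ge1$ be an integer such that
$$G^*\ge J\kappa n\qquad\text{and}\qquad n\ge(\rho\varepsilon)^d\,\Gamma.$$
Then, for some plan of accuracy $\varepsilon$, one can select $An$ good boxes of $\mathcal G_h$, at most $n$ in each stage.

*Proof.* Take a tree attaining $\Gamma$. Extend it to a tree $\mathcal T$ by repeatedly halving its leaves in time, down to duration one. Its depth is at most $(m+1)\ell$. Every node with oscillation greater than $\varepsilon$ is internal in the original tree. So, for $r\ge1$, at most $\Gamma r^{-d}$ nodes have oscillation greater than $\varepsilon r$.

For $0\le j\le h$, put
$$n_j=n(2A^2M)^{h-j},\qquad v_j=A^{3(h-j)+1}.$$
Since $\varepsilon\rho^h\ge1$, the hypothesis gives $\Gamma\le n\rho^{d(h-1)}$. Hence, for $1\le j\le h$,
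$$\#\{Q\in\mathcal T:\operatorname{osc}(Q)>\varepsilon\rho^{j-1}\}\le n\rho^{d(h-j)}\le n_j.\tag{7}$$

A *slice* of a box $I\times Z$ is a box $I'\times Z$ with $I'\subseteq I$. The slices of a box form a binary tree of depth at most $\ell$. We construct the grids in order, maintaining the following property:

$(\mathrm H_j)$ There are $n_j$ disjoint nodes of $\mathcal T$, each having $v_j$ distinct slices that are good boxes of $\mathcal G_j$.

**Level zero.** Let $y=A^2\gamma v_0$. Since $\gamma M^h=24\ell\kappa$,
$$Ay\cdot An_0=24\ell\,2^hA^{5h+5}\kappa n\le J\kappa n\le G^*.$$
A box of duration one has $G\le1\le\gamma\le y$. Lemma 4 therefore gives $An_0$ disjoint nodes of $\mathcal T$ with $G\ge y$.

Apply the second part of Lemma 4 to the slices of each such node, with threshold $\gamma$. This gives $v_0$ disjoint slices of a common shape with $G\ge\gamma$. At least $n_0$ of the nodes yield the same shape. Take this shape for $\mathcal G_0$. Then $(\mathrm H_0)$ holds.

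**From level $j-1$ to level $j$.** Mark the $n_{j-1}$ nodes given by $(\mathrm H_{j-1})$, and cut $\mathcal T$ below them. The number of marked nodes inside a node is additive on the resulting tree, and is at most one on its leaves.

We have $n_{j-1}=AM\cdot2An_j$. By Lemma 4, there are $2An_j$ disjoint nodes, each containing at least $M$ marked nodes. By (7), at least $An_j$ of them have oscillation at most $\varepsilon\rho^{j-1}$.

Let $Q$ be one of these. Keep exactly $M$ marked nodes inside $Q$, and keep their $Mv_{j-1}$ good slices. At most $M$ kept slices share a time interval.

Now consider the tree of slices of $Q$, down to the duration of the boxes of $\mathcal G_{j-1}$. Let $F$ count the kept slices inside a node. Then $F$ is additive, is at most $M$ on the leaves, and satisfies
$$F(Q)=Mv_{j-1}=A^2\cdot AM\cdot v_j.$$
Lemma 4 gives $v_j$ disjoint slices of $Q$ of a common shape, each containing at least $AM$ kept slices.

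At least $n_j$ of the nodes $Q$ yield the same shape. Take this shape for $\mathcal G_j$. The grid $\mathcal G_{j-1}$ refines $\mathcal G_j$, because a box of the latter contains a box of the former. Each chosen slice has oscillation at most $\varepsilon\rho^{j-1}$ and contains $AM$ kept good children, at most $M$ per stage. It is therefore good, and $(\mathrm H_j)$ holds.

Finally, $(\mathrm H_h)$ gives $n$ disjoint nodes with $A$ good slices each. Each node contributes at most one slice to any stage. ∎

### A.5 Proof of Proposition 1

Assume that $\Gamma=\Gamma_\varepsilon(u)$ is finite, and put
$$U=\frac\Phi\sigma\Big(\varepsilon T+\frac\Gamma\varepsilon\Big).$$
For any admissible $\varepsilon'$, we have $\rho^{h(\varepsilon')}\le\rho/\varepsilon'$. The corresponding value $\kappa'$ therefore satisfies
$$\kappa'\le\frac{2^{d\bar h}\rho^d}{\sigma\,(\varepsilon')^{d+1}}\le\frac{\Phi T^\alpha}\sigma\le U.\tag{8}$$
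Here we used $(\varepsilon')^{-d-1}\le T^\alpha\le\varepsilon T$. By Lemma 3, every plan has expected gain at least $-2U$.

For the accuracy $\varepsilon$ itself, the first inequality in (8) also gives $\kappa(\rho\varepsilon)^d\Gamma\le U$. Moreover $\varepsilon T\le U$.

Suppose that $G^*\ge2JU$, and set $n=\lfloor G^*/(J\kappa)\rfloor\ge2$. Then
$$\kappa n\ge G^*/(2J)\ge U.$$
So the hypotheses of Lemma 5 hold, and $n\ge\varepsilon T/\kappa$. By Lemmas 5 and 3, some plan has expected gain at least $G^*/(2J)-2U$. Averaging over $\Theta$, the improver has expected gain at least $\eta G^*-2U$.

If instead $G^*<2JU$, then $\eta G^*\le U$, and the expected gain is at least $-2U\ge\eta G^*-3U$.

In both cases the proposition follows from $G^*\ge\sum_{t\in\mathcal R}g_t(u_t)-4\varepsilon T$ and $4\eta\varepsilon T\le U$. ∎

### A.6 Conclusion of the proof

Fix $u$ and an admissible $\varepsilon$. Put $\Xi=\varepsilon T+\Gamma_\varepsilon(u)/\varepsilon$, and define the regret of layer $k$ by
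$$r_k=\mathbb E\sum_{t=1}^T\big(\mu_t(u_t)-\mu_t(p_t^k)\big).$$
The draw $k_t$ is independent of all proposals at round $t$. Hence $R_T(u)=\sum_{k=0}^Ks_kr_k$.

Fix $k\in[K]$, and let $\mathcal R=\{t:k_t\ge k\}$. Condition on the whole sequence $(\min\{k_t,k\})_t$, on the private randomness of the layers below $k$, and on the draws and rewards outside $\mathcal R$.

The adversary is oblivious and the lower layers receive no feedback on $\mathcal R$. So this conditioning determines the entire baseline $(p_t^{k-1})$, and leaves the reward noise on $\mathcal R$ and the private randomness of layer $k$ unaffected. Each round of $\mathcal R$ is assigned to layer $k$ independently with probability $\sigma_k$. This is the frozen model.

Apply Proposition 1 and take expectations. The event $\{t\in\mathcal R\}$ has probability $\bar s_k$ and is independent of $(p_t^{k-1},p_t^k)$. We obtain
$$\bar s_k(r_{k-1}-r_k)\ge\eta\,\bar s_kr_{k-1}-4\Phi\Xi\,\bar s_k/s_k,$$
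that is,
$$s_kr_k\le(1-\eta)s_kr_{k-1}+4\Phi\Xi.$$

We have $(1-\eta)s_k=s_{k-1}$ for $k\ge2$, and $(1-\eta)s_1=\eta s_0$. Also $s_0r_0\le1$. By induction, $s_kr_k\le1+4k\Phi\Xi$. Since $\Xi\ge1$, summing over $k$ gives
$$R_T(u)\le10K^2\Phi\,\Xi.$$

For a general $\varepsilon\in(0,1]$, use the least admissible $\varepsilon'\ge\varepsilon$. It satisfies $\varepsilon'T\le2\varepsilon T+2T^\alpha$ and $\Gamma_{\varepsilon'}/\varepsilon'\le\Gamma_\varepsilon/\varepsilon$. The regret bound now follows from (2). The running time is treated in Appendix D. ∎

## B Proofs of the corollaries

**Proof of Corollary 1.** Let $u_t=f_t(z_t)$ and $\mathcal S$ be as in Definition 2. We may assume that $T$ is large in terms of $\beta$. Take
$$\varepsilon=(S/T)^{1/(D+2)}\vee(P/T)^{1/(D'+2)}.$$
Let $k^*$ be the least integer with $2^{1-k^*}\le\varepsilon$, so that $2^{k^*}<4/\varepsilon$.

For $0\le k\le k^*$, call a dyadic time interval *$k$-calm* if it contains no pair $\{t,t+1\}$ with $t\in\mathcal S$, and the drift inside it is at most $2^{-k}$. Among the intervals of any one length, at most $S-1+2^kP$ are not $k$-calm. So the maximal $k$-calm intervals partition $[T]$ into at most $\ell(S+2^kP)$ parts.

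Let $\Pi_k$ be the product of this partition with the context cubes of side $2^{-\lceil k/\beta\rceil}$. When $m\ge1$, these sides are at least $1/T$, since
$$2^{k^*/\beta}\le4^{1/\beta}\,T^{1/(m+2\beta)}\le T.$$
Every box of $\Pi_k$ has oscillation at most $2^{1-k}$, and
$$|\Pi_k|\le2^m\ell\,(S+2^kP)\,2^{km/\beta}.$$

Let $\Pi_{-1}$ consist of the root. One passes from $\Pi_{k-1}$ to $\Pi_k$ by fewer than $|\Pi_k|$ halvings, first in time and then in context. Each halved box has oscillation at most $2^{2-k}$. Therefore
$$\Gamma_\varepsilon(u)\le\sum_{k=0}^{k^*}|\Pi_k|\Big(\frac{2^{2-k}}\varepsilon\Big)^d=O_{d,m,\beta}\Big(\ell^2\big(S\varepsilon^{-D}+P\varepsilon^{-D'}\big)\Big).$$
In the last step, each geometric sum is bounded by its number of terms times the larger of its two end terms.

By the choice of $\varepsilon$, we get $\Gamma_\varepsilon(u)/\varepsilon=O(\ell^2\varepsilon T)$. Since $T^\alpha\le\varepsilon T\le\mathfrak R(\beta,S,P)$, Theorem 2 gives the result. ∎

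**Proof of Corollary 2.** Each significant phase $I$ has a $\beta$-policy that is not unsafe on $I$. Concatenating these policies gives $u\in\mathcal U(\beta,\tilde L_T,0)$. By concavity,
$$\sum_t\delta_t(u_t)\le\log T\sum_I|I|^{\frac{D+1}{D+2}}\le\log T\cdot\mathfrak R(\beta,\tilde L_T,0).$$
Adding the bound of Corollary 1 proves the upper bound.

In the instances of Theorem 1 with $P=0$, some $\beta$-policy has zero gap throughout each of at most $S$ intervals partitioning $[T]$. No interval $[\tau_{i-1},\tau_i]$ can lie inside one of them. Thus $\tilde L_T\le S$, and Theorem 1 gives the lower bound. ∎

## C Proofs of the lower bounds

Rewards are Bernoulli throughout. Write $\phi_y(x)=(\varepsilon-\|x-y\|)_+$ for a bump at $y$.

Let $\mathcal Z_\varepsilon$ be the set of contexts whose coordinates are multiples of $(2\varepsilon)^{1/\beta}$. Then $|\mathcal Z_\varepsilon|\ge(2\varepsilon)^{-m/\beta}$. Any map $f$ from $\mathcal Z_\varepsilon$ into a cube of side $2\varepsilon$ in $\mathcal X$ extends to a $\beta$-policy with values in that cube. Indeed, extend coordinate $i$ by $\min_{z'\in\mathcal Z_\varepsilon}\{f_i(z')+\|z-z'\|^\beta\}$ and clip.

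### C.1 Proof of Theorem 1

We use the hidden-bump argument of Auer et al. [2002] and Kleinberg [2004].

**Independent groups.** Let $k\ge2$ be an integer and $0<\varepsilon\le1/(2k)$. Divide $[0,2k\varepsilon]^d$ into $k^d$ cells of side $2\varepsilon$, with centres $y_i$. Divide time into consecutive groups of at most $k^d/(32\varepsilon^2)$ rounds. In each group, use the mean reward $1/2+\phi_{y_i}$ for an independent uniform $i$. We claim that the average dynamic regret is at least $\varepsilon T/4$.

Fix a group of $\tau$ rounds and condition on the past. Let $N_i$ count the plays in cell $i$. Let $\mathbb P_i$ be the law with bump $i$, and $\mathbb P_0$ the law with constant mean $1/2$. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le4\varepsilon^2\,\mathbb E_0N_i$. Pinsker's and Jensen's inequalities give
$$k^{-d}\sum_i\mathbb E_iN_i\le\tau\Big(k^{-d}+\sqrt{2\varepsilon^2\tau k^{-d}}\Big)\le\frac{3\tau}4.$$
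Each play outside the correct cell loses $\varepsilon$, which proves the claim.

**Large moves.** For $n\in[T]$, take $k=2\lceil(T/n)^{1/(d+2)}\rceil$ and $\varepsilon=1/(2k)$. The permitted group size $k^{d+2}/8$ is an integer that is at least $T/n$, so $n$ groups suffice. The maximizers are given by constant policies with at most $n-1$ changes, each of size at most one. The regret is at least $T(n/T)^{1/(d+2)}/32$.

Taking $n=S$, or $n=\lceil P\rceil$ when $P>0$, gives the lower bounds
$$\frac T{32}\Big(\frac ST\Big)^{\frac1{d+2}}\qquad\text{and}\qquad\frac T{32}\Big(\frac PT\Big)^{\frac1{d+2}}.$$

**Small moves.** Take $k=2$ and $\varepsilon\le1/8$. Use $n$ epochs, each containing one group for every context in $\mathcal Z_\varepsilon$; groups may be empty. Groups of size at most $\lceil T/(n|\mathcal Z_\varepsilon|)\rceil$ suffice. This size is at most $1/(16\varepsilon^2)$, and so is permitted, provided that
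$$8T(2\varepsilon)^{m/\beta+2}\le n.$$
In each epoch, the maximizers are given by a $\beta$-policy with values in $[\varepsilon,3\varepsilon]^d$. Changing epoch therefore costs drift at most $2\varepsilon$.

Both of the following choices satisfy the condition and give sequences in $\mathcal U(\beta,S,P)$:

- $n=S$ and $\varepsilon=\frac18(S/T)^{1/(m/\beta+2)}$;
- when $P>0$, $\varepsilon=\frac18(P/T)^{1/(m/\beta+3)}$ and $n=\lceil P/(2\varepsilon)\rceil$.

Each gives regret at least $\varepsilon T/4$. The largest of the four bounds is at least $\mathfrak R(\beta,S,P)/64$. Some realization of the bumps attains at least the average. ∎

### C.2 Proof of Theorem 3

The adversary withdraws a bump once it has been sampled enough, as in Marinov and Zimmert [2021]. Set
$$k=16\big\lceil T^{1/(d+m/\beta+2)}\big\rceil,\qquad\varepsilon=\frac1{4k},\qquad\nu=\frac{k^2}{64},\qquad\tau=\frac{k^d\nu}2.$$
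For large $T$, we have $\tau\le T\le\tau|\mathcal Z_\varepsilon|$. Use $\lfloor T/\tau\rfloor$ groups of $\tau$ rounds, each with its own context in $\mathcal Z_\varepsilon$. The remaining rounds have constant reward.

Divide $\mathcal X$ into $k^d$ cells of side $4\varepsilon$. Let $y_i^\pm$ be the centre of cell $i$, moved by $\pm\varepsilon$ along the first coordinate. Put $\psi_i=\phi_{y_i^+}-\phi_{y_i^-}$.

For each group, draw independent uniform signs $\zeta_i$ in advance. Cell $i$ is *open* while it has been played fewer than $\nu$ times in the group. The mean reward is the 1-Lipschitz function
$$\mu_t=\frac12+\sum_{i\text{ open}}\zeta_i\psi_i.$$

Fix a group and a cell $i$. Condition on the past and on the other signs. The laws under $\zeta_i=1$ and $\zeta_i=-1$ differ on at most $\nu$ plays, and each contributes at most $22\varepsilon^2$ to their KL divergence. Their total variation distance is thus at most $\sqrt{11\nu\varepsilon^2}<1/8$.

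The sum of $\psi_i(x_t)$ over the rounds when $i$ is open has absolute value at most $\varepsilon\nu$. So cell $i$ contributes at most $\varepsilon\nu/8$ to the learner's expected reward in excess of $1/2$ per round. Summing over cells, this excess is at most $\varepsilon\tau/4$ per group.

For each $i$, there is a $\beta$-policy that maps the context of every group to $y_i^{\zeta_i}$, using that group's sign. It earns $1/2+\varepsilon$ while $i$ is open, and $1/2$ otherwise. At most $\tau/\nu=k^d/2$ cells close during a group. For a uniformly chosen $i$, this policy therefore has an expected excess of at least $\varepsilon\tau/2$ per group.

Averaged over $i$ and the signs, the regret is at least
$$\Big\lfloor\frac T\tau\Big\rfloor\frac{\varepsilon\tau}4\ge\frac T{32k}\ge2^{-10}\,T^{1-1/(d+m/\beta+2)}.$$
Some fixed choice of $i$ and the signs attains this bound. ∎

## D Computational complexity of NTB

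A trial on a box with no round always fails. Weights and launch probabilities are constant during a stage. We may therefore create each trial only when its box receives its first round, without changing the law of the algorithm.

In each layer, a round then visits or creates at most $\bar h+1$ trials. Creating a trial, drawing a candidate, and reporting a finished trial to its parent each take $O(M\operatorname{polylog}T)$ arithmetic operations, including dictionary lookups. Every created trial reports at most once. The total number of operations is
$$O\big(TK\bar hM\operatorname{polylog}T\big),$$
which is $T^{1+o(1)}$ by (2).
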